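# Long-Run Ball Location in Football Event Models: Truncated Brownian Motion, Gamma Times and the Exponent 1 − ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixture model of Amezouwui, Gelein, Marbac and Sorel, the ball moves by Gaussian steps truncated to the pitch, with variances proportional to gamma inter-event times. We ask which heat map this model generates in the long run. With a constant variance, the stationary density is classical and varies by a factor of at most four. Gamma times destroy this bound. When the gamma shapes are of order $\varepsilon$, the density is of order $\varepsilon^{1-\ln 2}$ on a touchline and $\varepsilon^{1-(\ln 2)^2}$ at a corner, for any number of clusters and any positive transition matrices. We give explicit two-sided bounds on the whole pitch, uniform in $\varepsilon$, and exact asymptotic equivalents. In the limit of a continuous gamma clock, the density at distance $\delta$ from a touchline vanishes like $(\ln 1/\delta)^{\ln 2-1}$. For skewed steps, a side is depleted exactly when the probability of stepping towards it is below $1-1/e$. The exponents come from the records of the inter-event times.

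**Keywords:** boundary behaviour, event data, gamma process, mixture models, records, stationary distribution

## 1 Introduction

Generative models of football possessions are meant to supply virtual training environments with plausible sequences of play. Following Narayanan et al. (2023), Amezouwui et al. (2025) use gamma inter-event times. They combine them with an absorbing Markov chain for the event types and a "truncated Brownian motion" for the locations: each displacement is Gaussian, has variance proportional to the elapsed time, and is conditioned to end on the pitch. Since a possession begins at the last location of its predecessor, the model defines one long trajectory of the ball. It therefore defines a heat map, which no parameter controls directly. The summary indicators of Amezouwui et al. (2025) describe event counts and durations, and they leave this heat map undescribed.

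In this paper, we determine its behaviour near the edges of the pitch. For symmetric steps of constant variance the answer is well known. The walk is reversible, and its stationary density is proportional to the probability that an untruncated step stays in the domain. This formula is used for the speedy walk in convex bodies (Kannan et al., 1997) and for step-selection models in ecology (Barnett and Moorcroft, 2008). It gives a factor close to $1/2$ on a side and $1/4$ at a corner. Boundary artefacts of random walk schemes are also documented in particle simulations (Szymczak and Ladd, 2003), while related conditioned walks converge to reflected Brownian motion as the step vanishes (Burdzy and Chen, 2008). None of this covers random variances. Truncated kernels with different variances have different reversible measures, so the formula no longer applies.

The closest boundary estimates concern operators of order zero. For killed Brownian motions with gamma-like clocks (Kim and Mimica, 2014) and for the Dirichlet logarithmic Laplacian (Chen and Weth, 2019; Hernández-Santamaría et al., 2024), the decay at a smooth boundary is $(\ln 1/\delta)^{-1/2}$. For operators of positive order, critical killing produces power laws with adjustable exponents (Kim et al., 2019). These operators are symmetric, whereas ours is not and conserves mass. We borrow from this literature the general strategy of barriers and comparison. We also use the classical independence of record indicators (Rényi, 1962; Nevzorov, 2001).

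We obtain the stationary density of the full mixture model up to constant factors, uniformly in the position and in the order of magnitude of the gamma shapes. We then obtain its exact asymptotics for small shapes, that is, for strongly over-dispersed times. To our knowledge, the resulting exponents and the threshold $1-1/e$ are new.

Section 2 defines the trajectory of the ball. Section 3 states the results, Section 4 interprets them, and Section 5 concludes. All proofs are in Appendix A.

## 2 The trajectory generated by the mixture model

### 2.1 Event types, times and locations

The pitch is $D=[0,L_1]\times[0,L_2]$, in a unit of length such that $L_1,L_2\ge2$. A possession draws a cluster $z$ with probability $\pi_z$. Its events then follow a Markov chain with positive transition probabilities $\boldsymbol\Gamma_z$, from the initial state $0$ to the absorbing state $E+1$. The initial event involves no displacement, and we omit it.

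Concatenate the possessions, and call $J_n=(z,e)$, the cluster and nature of the $n$-th event, its *type*. Then $(J_n)$ is a Markov chain. For $e\le E$ it moves from $(z,e)$ to $(z,e')$ with probability $\boldsymbol\Gamma_z[e,e']$. It moves from $(z,E+1)$ to $(z',e')$ with probability $\pi_{z'}\boldsymbol\Gamma_{z'}[0,e']$.

Given the types, the inter-event times $\Delta t_n$ are independent gamma variables with shape $\varepsilon\alpha_{J_n}$ and scale $\beta_{J_n}$. Here $\alpha_j,\beta_j>0$ are fixed and $\varepsilon\in(0,1]$. Any choice of shapes can be written in this form.

Given the types and times, the locations $U_n$ form a Markov chain. When $J_n=j$ and $\Delta t_n=t$, the transition density is
$$
k_{j,t}(x,u)=\prod_{h=1}^2k^{(h)}_{\sigma_h}(x_h,u_h),\qquad k^{(h)}_\sigma(x,y)=\frac{\phi_h((y-x)/\sigma)}{\sigma Z_{h,\sigma}(x)},\qquad \sigma_h=\eta_{j,h}\sqrt t .
$$
Here $\eta_{j,h}>0$, $\phi_h$ is a density with distribution function $\Phi_h$, and $Z_{h,\sigma}(x)=\Phi_h((L_h-x)/\sigma)-\Phi_h(-x/\sigma)$. The model of Amezouwui et al. (2025) is the *Gaussian case*, in which both $\phi_h$ are standard normal. It satisfies the following assumption, which is in force throughout.

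**Assumption 1.**

1. The chain $(J_n)$ is finite, irreducible and aperiodic. Its transition matrix is $P$ and its stationary law is $\nu$.
2. Each $\phi_h$ is positive, log-concave and continuously differentiable, and $\phi_h+|\phi_h'|$ decays exponentially at infinity.

### 2.2 The heat map

The density $k_{j,t}$ is bounded below for $t\ge1$, so an iterate of the chain $(J_n,U_n)$ satisfies Doeblin's condition. The chain therefore has a unique stationary law and converges to it from every starting point. We write $p_\varepsilon$ for the stationary density of $U_n$. By the ergodic theorem, it is the limit of the empirical distribution of the simulated locations.

## 3 Properties of the stationary density

### 3.1 Constraints valid for all parameters

The first lemma shows that the Gaussian model never favours the edges of the pitch. It also shows that the classical factor $1/2$ survives when each event is weighted by the variance of the step that produced it.

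**Lemma 1.** *Consider the stationary Gaussian model. Let $d_h=\min(U_{n,h},L_h-U_{n,h})$ and $\sigma_h=\eta_{J_n,h}\sqrt{\Delta t_n}$. For $0\le y_h\le L_h/2$,*
$$
\mathbb P(d_1\le y_1,\ d_2\le y_2)\le\frac{2y_1}{L_1}\cdot\frac{2y_2}{L_2}.
$$
*Moreover,*
$$
\mathbb E\big[\sigma_h^2\,(L_h-U_{n-1,h})\,k^{(h)}_{\sigma_h}(U_{n-1,h},0)\big]=\tfrac12\,\mathbb E[\sigma_h^2].
$$

In particular, the variance-weighted density of $U_{n,h}$ at $0$ is at least $1/(2L_h)$. We shall see that the unweighted density has no such lower bound.

### 3.2 Two-sided bounds on the whole pitch

To each side $F$ of the pitch we attach the constant
$$
c_F=-\ln(1-\Phi_h(0))\ \text{ if }F=\{u_h=0\},\qquad c_F=-\ln\Phi_h(0)\ \text{ if }F=\{u_h=L_h\}.
$$
Thus $e^{-c_F}$ is the probability that an untruncated step points away from $F$. Symmetric steps give $c_F=\ln2$.

For $\delta\ge0$, put $\ell=\max(1,\ln\delta^{-2})$ and
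$$
\Lambda_\varepsilon(\delta)=\frac{1-e^{-\varepsilon\ell}}{1-e^{-\varepsilon}},\qquad\Lambda_0(\delta)=\ell .
$$
The quantity $\Lambda_\varepsilon(\delta)$ is of order $\min(\ell,1/\varepsilon)$. If the two sides nearest to $u$ are $F_1$ and $F_2$, at distances $\delta_1\le\delta_2$, we set
$$
\Psi_\varepsilon(u)=\Lambda_\varepsilon(\delta_1)^{c_{F_1}-1}\,\Lambda_\varepsilon(\delta_2)^{c_{F_1}(c_{F_2}-1)} .
$$
The next theorem states that this explicit function gives the heat map up to constant factors.

**Theorem 1.** *The density $p_\varepsilon$ has a version that is continuous on $D$, and*
$$
C^{-1}\Psi_\varepsilon(u)\le p_\varepsilon(u)\le C\,\Psi_\varepsilon(u)\qquad\text{for all }u\in D,\ \varepsilon\in(0,1].
$$
*The constant $C$ depends only on the $L_h$, $\phi_h$, $\alpha_j$, $\beta_j$ and $\eta_{j,h}$. In particular, it does not depend on $P$.*

### 3.3 Exact asymptotics

Letting $\varepsilon\to0$ amounts to sampling a gamma clock more and more finely. The limiting generator acts on Lipschitz functions by
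$$
\mathcal Lg=\sum_j\nu_j\alpha_j\mathcal L_jg,\qquad \mathcal L_jg(x)=\int_0^\infty\Big(\int_Dk_{j,t}(x,u)g(u)\,du-g(x)\Big)\frac{e^{-t/\beta_j}}{t}\,dt .
$$
It depends on the type chain only through $\nu$. The order of the events enters through a separate constant. Let $(\hat J_i)$ be the stationary time reversal of the type chain, and let $W_n=\alpha_{\hat J_1}+\dots+\alpha_{\hat J_n}$. For $c>0$, define
$$
\gamma(c)=\Gamma(c)\lim_{n\to\infty}\mathbb E\Big[W_n^{1-c}\prod_{i=1}^n\Big(1-(1-c)\frac{\alpha_{\hat J_i}}{W_i}\Big)\Big].
$$
We prove in the appendix that this limit exists in $(0,\infty)$. If all $\alpha_j$ equal one, then $\gamma(c)=1$.

**Theorem 2.**

1. *Exactly one probability measure $\mu$ on $D$ satisfies $\int\mathcal Lg\,d\mu=0$ for all Lipschitz $g$. It has density $p_0=w\Psi_0$, where $w$ is continuous and strictly positive on the closed pitch.*
2. *As $\varepsilon\to0$, $p_\varepsilon\to p_0$ locally uniformly in the interior of $D$. If all $\alpha_j$ equal one, then $p_\varepsilon/\Psi_\varepsilon\to w$ uniformly on $D$.*
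3. *Let $u\in\partial D$, and let $c$ be the product of the $c_F$ over the sides containing $u$. Then*
$$
\lim_{\varepsilon\to0}\frac{p_\varepsilon(u)}{\Psi_\varepsilon(u)}=\gamma(c)\,w(u).
$$

Since $\Lambda_\varepsilon(0)\sim1/\varepsilon$, the exponents can be read off directly.

**Corollary 1.** *With $u$ and $c$ as in Theorem 2.3, $\varepsilon^{c-1}p_\varepsilon(u)$ has a finite positive limit. So does $(\ln 1/\delta)^{1-c}p_0$ at distance $\delta\to0$ from $u$, along any ray entering the interior. For symmetric steps, and in particular in the Gaussian case,*
$$
1-c=1-\ln2\approx0.307\ \text{ on a side},\qquad 1-c=1-(\ln2)^2\approx0.520\ \text{ at a corner}.
$$
*In general, at a point of a side $F$ other than a corner, $p_\varepsilon(u)$ tends to zero, to a positive constant, or to infinity, according as an untruncated step points towards $F$ with probability less than, equal to, or greater than $1-1/e$.*

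## 4 Interpretation for football event data

### 4.1 Connection to record statistics

We explain informally where the exponent comes from. Starting from a flat density on a half-line, one symmetric truncated step multiplies the density at the endpoint by
$$
\int_0^\infty\frac{\phi(y)}{\Phi(y)}\,dy=\ln2 .
$$
The same integral governs the boundary bias of a density estimator whose kernels are renormalized one at a time (see Jones, 1993, for such corrections).

Now read the trajectory backwards from an event on the touchline. For small shapes, the step sizes have very different orders of magnitude. A step much longer than all those read so far feels the touchline and contributes a factor $\ln2$. Any other step is too short to feel it. With equal shapes, the $i$-th step is such a record with probability $1/i$, and the sizes stay well separated for about $1/\varepsilon$ steps. This suggests the order
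$$
\prod_{i\le1/\varepsilon}\Big(1-\frac{1-\ln2}{i}\Big)\asymp\varepsilon^{1-\ln2}.
$$
At a corner, both coordinates share the same records, and each record contributes $(\ln2)^2$. This is why the corner exponent is smaller than twice the side exponent.

### 4.2 Practical implications for simulation

On a pitch of width 80, Lemma 1 says that in the long run at most a quarter of the simulated events fall within 10 units of a touchline. Adding clusters cannot raise this proportion.

Theorem 1 shows that over-dispersion in time removes further mass from the edges. The pooled mean 2.49 and variance 41.06 reported by Amezouwui et al. (2025) correspond to a moment-based shape of about 0.15. This figure only motivates the small-shape regime, since the shapes fitted within types may be larger. The effect is slow: asymptotically, dividing the shapes by ten divides the density by about 2.0 on a touchline and 3.3 at a corner. It disappears if Gaussian steps are reflected instead of truncated, because every kernel is then symmetric and the uniform law is stationary.

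## 5 Conclusion

Truncated steps and gamma times together produce a boundary singularity that is absent when the variance is constant. Its exponents depend on the step distribution only through the probability of each direction, and they do not depend on the mixture structure. Our results concern rectangles with conditionally independent coordinates, and they give no closed form for $w$. Curved domains and correlated displacements remain to be studied.

## Appendix A. Proofs of the results

### A.1 Proof of Lemma 1

Centre one coordinate so that it lives on $[-b,b]$, and let $X\to Y$ be one step of scale $\sigma$. Given $|X|=x$, the density of $|Y|$ is proportional to $e^{-y^2/2\sigma^2}\cosh(xy/\sigma^2)$. This family has a monotone likelihood ratio, so $|Y|$ is stochastically increasing in $|X|$.

If $X$ is uniform, the joint density of $(X,Y)$ is a symmetric function divided by $Z(x)$, and $Z$ decreases in $|x|$. Hence $\mathbb P(|X|>y\ge|Y|)\ge\mathbb P(|Y|>y\ge|X|)$, so $|Y|$ is stochastically smaller than $|X|$.

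Start from a uniform location and condition on all types and times. The coordinates remain independent. By induction, each centred coordinate stays stochastically smaller in absolute value than a uniform one. Averaging and letting $n\to\infty$ gives the first claim.

For the second, return to $[0,L]$. Since $(y-x)k_\sigma(x,y)=-\sigma^2\partial_yk_\sigma(x,y)$, integration by parts against $y+x-L$ gives
$$
\mathbb E[(Y-L/2)^2\mid X=x]-(x-L/2)^2=\sigma^2\{1-x\,k_\sigma(x,L)-(L-x)\,k_\sigma(x,0)\}.
$$
The left side has mean zero in stationarity. By uniqueness, the stationary law is invariant under $x\mapsto L-x$, so the two boundary terms have the same mean. ∎

### A.2 Estimates for one step

Replacing $\eta_{j,h}$ by $\eta_{j,h}\sqrt{\beta_j}$, we assume $\beta_j=1$. We use the $\ell^1$ norm on $D$. Constants $C$ depend only on the quantities listed in Theorem 1 and on the bound $\bar b$ below. We write a duration as $t=e^{-s}$, call $s$ its *level*, and put $r=e^{-s/2}$. The operator
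$$
T_{j,s}g(u)=\int_Dk_{j,e^{-s}}(x,u)g(x)\,dx
$$
preserves integrals.

For $s\ge1$ we have $C^{-1}\le Z_{h,\sigma_h}\le1$, because every point of $[0,L_h]$ is an endpoint of a subinterval of length one. For $s\le1$ the arguments of $\phi_h$ stay in a compact set. Writing $k=k_{j,e^{-s}}(x,u)$, we obtain
$$
k+r|\nabla_uk|\le Cr^{-2}e^{-|u-x|/(Cr)}\quad(s\ge1),\qquad C^{-1}\le k\le C,\ \ |\nabla_uk|\le C\quad(s\le1).\tag{1}
$$
The analogous bounds hold for each coordinate. The same observations give $C^{-1}\le T_{j,s}1\le C$ for all $s$.

Let $\delta_F(u)$ be the distance from $u$ to the side $F$. Set
$$
\ell_F=\ln\delta_F^{-2},\qquad \ell^*=1\vee\max_F\ell_F,\qquad A(u,s)=\{F:\ell_F(u)>s\}.
$$
Thus $A(u,s)$ is the set of sides at distance less than $r$ from $u$. For a set $A$ of sides, let $c_A=\prod_{F\in A}c_F$, with $c_\emptyset=1$. Put $c(u,s)=c_{A(u,s)}$, $c_*=\min_Ac_A\in(0,1]$ and $\bar c=\max_A|c_A-1|$.

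A *profile* is a function of the form
$$
q(u,s)=\exp\int_1^sb_{A(u,y)}(y)\,dy,\qquad\text{where } b_\emptyset=0\text{ and }|b_A(y)|\le\bar b/y .
$$
We write $q(u)=q(u,\infty)$. This is defined in the interior of $D$, and on all of $D$ if the $b_A$ are integrable. Let
$$
\kappa_a(s)=\frac{a}{e^{as}-1}\le\frac1s,\qquad\kappa_0(s)=\frac1s .
$$
For $s\ge1$ the set $A(u,s)$ has at most two elements. Integrating $\kappa_\varepsilon$ then shows that $\Psi_\varepsilon$ is the profile with $b_A=(c_A-1)\kappa_\varepsilon$, for every $\varepsilon\in[0,1]$.

**Lemma 2.** *Let $q$ be a profile, $u\in D$ and $s\ge1$. Put*
$$
\rho_0(u,s)=\sum_Fe^{-|s-\ell_F(u)|/2},\qquad\rho(u,s)=\rho_0(u,s)+s^{-1}\mathbf 1\{s<\ell^*(u)\}.
$$
*Then*
$$
|T_{j,s}1(u)-c(u,s)|\le C\rho_0(u,s),\tag{2}
$$
$$
|T_{j,s}q(u)-c(u,s)q(u,s)|\le C\rho(u,s)\,q(u,s).\tag{3}
$$
*Moreover, whenever $0\le g\le q$,*
$$
T_{j,s}g(u)+r|\nabla T_{j,s}g(u)|+r^{-1}T_{j,s}(|\cdot-u|\,g)(u)\le Cq(u,s).\tag{4}
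$$

*Proof.* The function $T_{j,s}1$ is a product of two factors of the form $m(y)=\int_0^Lk_\sigma(x,y)\,dx$. Let $d(y)=\min(y,L-y)$. Since $1-Z(x)\le Ce^{-d(x)/(Cr)}$ and $d(y)\le|y-x|+d(x)$, we have
$$
|m(y)-1|\le Ce^{-d(y)/(Cr)}\le Cr/d(y).
$$
We use this when $d(y)\ge r$. When $y<r$, the gradient bound gives $|m(y)-m(0)|\le Cy/r$. The exponential tails give
$$
m(0)=\int_0^\infty\frac{\phi(-z)}{1-\Phi(-z)}\,dz+O(r)=-\ln(1-\Phi(0))+O(r).
$$
The error $O(r)$ is absorbed by the term of $\rho_0$ belonging to the opposite side. The case $L-y<r$ is analogous. This proves (2).

Next put $\lambda_F=\ell_F(u)\wedge s$ and
$$
\Delta_F(x)=|\ell_F(x)-\lambda_F|=2\Big|\ln\frac{\delta_F(x)}{\delta_F(u)\vee r}\Big|.
$$
Extend the integrand of $\ln q(u,s)$ by zero beyond $s$. It agrees at $y$ with the integrand of $\ln q(x)$ unless $y$ lies between $\ell_F(x)$ and $\lambda_F$ for some $F$. If $y,y'\ge1$ and $|y-y'|\le\Delta$, then $y'\le(1+\Delta)(y\wedge y')$, and so $|\ln y-\ln y'|\le\ln(1+\Delta(1+\Delta)/y')$. Hence, for some integer $N\ge1$ depending on $\bar b$,
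$$
\Big|\frac{q(x)}{q(u,s)}-1\Big|\le\prod_F\Big(1+\frac{\Delta_F(1+\Delta_F)}{\lambda_F\vee1}\Big)^{2\bar b}-1\le C\sum_F\frac{\Delta_F+\Delta_F^N}{\lambda_F\vee1}.
$$

For $i\in\{1,N\}$, we claim that the integral of $\Delta_F^i$ against $r^{-2}e^{-|x-u|/(Cr)}$ is at most $C\min(1,r/\delta_F(u))$. Integrate out the coordinate parallel to $F$. If $\delta_F(u)\le r$, what remains is at most $C\int_0^\infty|\ln y|^ie^{-y/C}dy$. If $z=\delta_F(u)/r>1$, it is at most
$$
C\int_{-1}^\infty z\,e^{-z|y|/C}|\ln(1+y)|^i\,dy\le C/z,
$$
as one sees by splitting at $|y|=1/2$. This proves the claim.

A side with $\ell_F(u)>s$ therefore contributes $C/s$, and any other side contributes $Cr/\delta_F(u)$. Consequently
$$
\int_Dr^{-2}e^{-|x-u|/(Cr)}\,|q(x)-q(u,s)|\,dx\le C\rho(u,s)\,q(u,s).
$$
With (1) and (2), this gives (3). It also gives (4), because $\rho\le5$ and the factor $|x-u|/r$ can be absorbed in the exponential. ∎

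For type $j$ and $a=\varepsilon\alpha_j$, the level has density
$$
f_j(s)=\frac{a\,e^{-as}\exp(-e^{-s})}{\Gamma(1+a)}.
$$
Let $H_j$ be its distribution function. We need the bounds
$$
|f_j-\kappa_aH_j|\le CH_j/s^2,\qquad f_j\le CH_j/s\qquad(s\ge1).\tag{5}
$$
To prove them, note that $f_j=ae^{-as}(1+O(a+e^{-s}))$. Integrating over $(s,\infty)$ gives $H_j=1-e^{-as}+O(ae^{-as})$. Since $\kappa_a\le1/s$ and $a\kappa_a\le2/s^2$,
$$
|f_j-\kappa_aH_j|\le Cae^{-as}(a+1/s)=C(1-e^{-as})\,\kappa_a\,(a+1/s)\le C(1-e^{-as})/s^2.
$$
Finally $H_j(s)\ge\int_0^sf_j\ge(1-e^{-as})/C$. This proves the first bound in (5), which implies the second.

### A.3 Barriers and comparison

Let $\alpha_-=1\wedge\min_j\alpha_j$, $\alpha_+=1\vee\max_j\alpha_j$ and $\omega=\kappa_{\varepsilon\alpha_-}-\kappa_{\varepsilon\alpha_+}$. The function $\kappa_a(s)$ decreases in $a$ and lies between $1/s-a/2$ and $1/s$. Hence
$$
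|\kappa_\varepsilon-\kappa_{\varepsilon\alpha_j}|\le\omega\le\min(1/s,\ \varepsilon\alpha_+/2),\qquad\int_0^\infty\omega=\ln(\alpha_+/\alpha_-).
$$
For $R\ge M\ge1$, let $q_\pm$ be the profiles defined, for $A\ne\emptyset$, by
$$
b^\pm_A(s)=(c_A-1)\kappa_\varepsilon(s)\pm\big(Ms^{-2}+\bar c\,\omega(s)\big)\mathbf 1\{s>R\}.
$$
We may take $\bar b=2\bar c+1$, so the constants in Lemma 2 do not depend on $M$, $R$ or $\varepsilon$. Also
$$
|\ln(q_\pm/\Psi_\varepsilon)|\le M/R+\Omega(\varepsilon\ell^*),\qquad\Omega(y)=\bar c\,\min\{\ln(\alpha_+/\alpha_-),\ \alpha_+y/2\}.\tag{6}
$$

We separate long and short steps by setting
$$
B_j=\int_{-\infty}^Rf_j(s)T_{j,s}\,ds,\qquad S_j=\int_R^\infty f_j(s)T_{j,s}\,ds .
$$
Call a function $v$ *$V$-admissible* if $0\le v\le V$ and its Lipschitz constant is at most $Ve^{R/2}$.

**Lemma 3.** *There are constants $M$ and $C_1$ such that, for all $R\ge M$, $\varepsilon\in(0,1]$, types $j$ and $V$-admissible $v$,*
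$$
\pm\Big\{\frac{vq_\pm-S_j(vq_\pm)}{H_j(R)\,\Psi_\varepsilon(\cdot,R)}-v\Big\}\ge-\frac{C_1V}{R}\qquad\text{on }D .
$$

*Proof.* Fix $u$ and $j$. Write $f=f_j$, $H=H_j$, $q(s)=q_\pm(u,s)$, $c(s)=c(u,s)$ and $b(s)=b^\pm_{A(u,s)}(s)$. Set
$$
G(s)=\frac{H(s)q(s)}{s},\qquad I=\int_R^{\ell^*(u)\vee R}\frac{G(s)}{s}\,ds<\infty .
$$
Integrating $(Hq)'$ over $(R,\infty)$ gives
$$
q_\pm(u)-\int_R^\infty fcq\,ds=H(R)\Psi_\varepsilon(u,R)+\int_R^\infty\{Hb-(c-1)f\}\,q\,ds.\tag{7}
$$
The expression in braces vanishes for $s\ge\ell^*(u)$. For $R<s<\ell^*(u)$ it equals
$$
(c-1)(H\kappa_\varepsilon-f)\pm H(Ms^{-2}+\bar c\,\omega).
$$
By (5), $|H\kappa_\varepsilon-f|\le H(\omega+Cs^{-2})$. So the last integral in (7), multiplied by $\pm1$, is at least $(M-C)I$.

We now bound the errors. By (5), $fq\le CG$ and $|G'|\le CG/s$. The second inequality gives $G(s)\le(1+|s-s'|)^CG(s')$ for $s,s'\ge1$. It also gives $G(\ell\vee R)\le G(R)+CI$ for every finite $\ell\le\ell^*(u)$. For such $\ell$, therefore,
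$$
\int_R^\infty G(s)e^{-|s-\ell|/2}\,ds\le CG(\ell\vee R)\le C(G(R)+I).
$$
Sides with $\ell_F(u)=\infty$ do not contribute to $\rho_0$. Thus (3) yields
$$
\Big|S_jq_\pm(u)-\int_R^\infty fcq\,ds\Big|\le C(G(R)+I).
$$
Combining this with (7),
$$
\pm\{q_\pm(u)-S_jq_\pm(u)-H(R)\Psi_\varepsilon(u,R)\}\ge(M-C)I-CG(R).
$$
Since $C$ does not depend on $M$, we can fix $M\ge C$. Finally, (4) gives
$$
|S_j(vq_\pm)(u)-v(u)S_jq_\pm(u)|\le CV\int_R^\infty G(s)e^{-(s-R)/2}\,ds\le CVG(R).
$$
The lemma follows because $G(R)=H(R)\Psi_\varepsilon(u,R)/R$. ∎

Let $p_j$ and $p_j^-$ be the stationary densities of $U_n$ and $U_{n-1}$ given $J_n=j$. Their dependence on $\varepsilon$ is left implicit. With $\hat P_{ji}=\nu_iP_{ij}/\nu_j$,
$$
p_\varepsilon=\sum_j\nu_jp_j,\qquad p_j^-=\sum_i\hat P_{ji}p_i,\qquad p_j=(B_j+S_j)p_j^-.\tag{8}
$$
We use the last identity to define $p_j$ at every point of $D$. Put
$$
v_j=\frac{B_jp_j^-}{H_j(R)\,\Psi_\varepsilon(\cdot,R)} .
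$$

**Lemma 4.** *Let $R\ge M$ and let $v$ be $V$-admissible.*

1. *If $v_j\le v-C_1V/R$ for all $j$, then $p_j\le vq_+$ for all $j$.*
2. *If $v_j\ge v+C_1V/R$ for all $j$, then $p_j\ge vq_-$ for all $j$.*

*If the types are independent with law $\nu$, the conclusions hold for $p_\varepsilon$ as soon as the hypotheses hold for the average of the $v_j$ with weights proportional to $\nu_jH_j(R)$.*

*Proof.* In the first case, Lemma 3 gives $vq_+\ge B_jp_j^-+S_j(vq_+)$. By (8), the positive parts $g_j=(p_j-vq_+)_+$ satisfy
$$
g_j\le S_j\sum_i\hat P_{ji}g_i .
$$
The operator $S_j$ multiplies integrals by $1-H_j(R)<1$, so $\max_j\int g_j=0$. The displayed inequality then gives $g_j=0$ everywhere. The second case is the same with $g_j=(vq_--p_j)_+$.

For independent types, $p_j^-=p_\varepsilon$ and $p_\varepsilon=\sum_j\nu_j(B_j+S_j)p_\varepsilon$. We average Lemma 3 over $j$ and argue in the same way with the operator $\sum_j\nu_jS_j$. ∎

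### A.4 Proof of Theorem 1

Fix $R=\max(M,2C_1)$. By (1),
$$
H_j(1)/C\le B_jp_j^-\le Ce^RH_j(R).
$$
By (5), $H_j(R)\le R^CH_j(1)$. Also $R^{-\bar c}\le\Psi_\varepsilon(\cdot,R)\le R^{\bar c}$. So the $v_j$ lie between two positive constants $v_{\min}$ and $v_{\max}$ that do not depend on $\varepsilon$ or $P$.

Apply Lemma 4 with the constant functions $v=V=2v_{\max}$ and $v=V=2v_{\min}/3$. Since $\Omega$ is bounded, (6) gives $C^{-1}\Psi_\varepsilon\le p_j\le C\Psi_\varepsilon$ for all $j$.

In particular, $p_j^-$ is bounded. The functions $T_{j,s}p_j^-$ are then continuous and bounded uniformly in $s$, so $p_j$ is continuous by dominated convergence. ∎

### A.5 Proof of Theorem 2

**Step 1: the weak limit.** Let $Q_jg(x)=\mathbb E[g(U_n)\mid J_n=j,\ U_{n-1}=x]$. By (1), a step of duration $t$ has mean length at most $C\min(1,\sqrt t)$. Dominated convergence in the gamma density gives
$$
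\|Q_jg-g-\varepsilon\alpha_j\mathcal L_jg\|_\infty\le o(\varepsilon)\operatorname{Lip}(g),\tag{9}
$$
and shows that $\mathcal L_jg$ is continuous.

Let $(\mu_j)$ be a subsequential weak limit of $(p_j)$ as $\varepsilon\to0$. By (8) and (9), $\mu_j=\sum_i\hat P_{ji}\mu_i$. Irreducibility forces all the $\mu_j$ to equal one measure $\mu$. Stationarity gives $\sum_j\nu_j\int(Q_jg-g)p_j^-=0$. Dividing by $\varepsilon$ and passing to the limit, we get $\int\mathcal Lg\,d\mu=0$.

For uniqueness we use the Wasserstein distance $\mathcal W$ of order one. Consider one coordinate and $x<x'$. By log-concavity, $k_\sigma(x',\cdot)$ dominates $k_\sigma(x,\cdot)$ in likelihood ratio, so their distance is the difference of their means. The mean displacement from $x$ is the mean of a fixed variable conditioned on $[-x,L-x]$, which decreases in $x$. The distance is therefore at most $x'-x$. For large $\sigma$ we have $|\partial_xk_\sigma|\le Ck_\sigma/\sigma$, and the distance is then at most $(x'-x)/2$.

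Durations long enough for this to hold in both coordinates have probability at least $\varepsilon/C$. Hence $\sum_j\nu_jQ_j$ contracts $\mathcal W$ by a factor $1-\varepsilon/C$. If $\mu$ and $\mu'$ both satisfy the equation in Theorem 2.1, then (9) gives
$$
\mathcal W(\mu,\mu')\le(1-\varepsilon/C)\,\mathcal W(\mu,\mu')+o(\varepsilon),
$$
so $\mu=\mu'$.

Thus all $p_j$ and $p_j^-$ converge weakly to $\mu$. In the interior, $\Psi_\varepsilon\to\Psi_0$, and $\Psi_\varepsilon$ is dominated by the integrable function $(\ell^*)^{\bar c}$. By Theorem 1, $\mu$ has a density $p_0$ with $C^{-1}\Psi_0\le p_0\le C\Psi_0$.

**Step 2: an approximate identity.** Let $h(R)=\int_{-\infty}^R\exp(-e^{-s})\,ds=R+O(1)$, and define the positive operator
$$
\mathcal A_{j,R}\,g=\frac{1}{h(R)\Psi_0(\cdot,R)}\int_{-\infty}^R\exp(-e^{-s})\,T_{j,s}(g\Psi_0)\,ds .
$$
We claim that, for every continuous $g$ on $D$,
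$$
\mathcal A_{j,R}\,g\to g\quad\text{uniformly as }R\to\infty.\tag{10}
$$
Put $N(s)=s\Psi_0(u,s)$. Then $N(1)=1$ and $N'(s)=c(u,s)\Psi_0(u,s)\ge c_*N(s)/s$. It follows that, for $1\le s\le R$,
$$
\Psi_0(u,s)/N(R)\le s^{c_*-1}R^{-c_*}\le R^{-c_*}.
$$
Let $g$ be Lipschitz. For $s\ge1$, (3) and (4) show that the integrand at $u$ is $g(u)N'(s)+O((\rho+r)\Psi_0(u,s))$. The levels $s\le1$ contribute $O(1)$, and $\int_1^R(\rho+r)\,ds\le C+\ln R$. So the integral equals
$$
N(R)\{g(u)+O(R^{-c_*}(1+\ln R))\},
$$
uniformly in $u$. This proves (10) for Lipschitz $g$. Positivity extends it to continuous $g$.

Set $v_{j,R}=\mathcal A_{j,R}(p_0/\Psi_0)$. By (10) with $g=1$, we have $C^{-1}\le v_{j,R}\le C$ for large $R$. By (1) and (4), the integral defining $v_{j,R}$ has gradient at most
$$
C+Ce^{R/2}\int_1^R\Psi_0(u,s)\,ds\le Ce^{R/2}N(R).
$$
Moreover, $\ln\Psi_0(\cdot,R)$ is $Ce^{R/2}$-Lipschitz, because each $\ell_F\wedge R$ is $2e^{R/2}$-Lipschitz. Hence $\operatorname{Lip}(v_{j,R})\le Ce^{R/2}$.

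For fixed $R$, the kernel of $B_j/H_j(R)$ converges uniformly on $D^2$ to a continuous kernel as $\varepsilon\to0$. Indeed, $f_j/H_j(R)\to\exp(-e^{-s})/h(R)$ in $L^1(-\infty,R)$, and $k$ is bounded at these levels. Also $\Psi_\varepsilon(\cdot,R)\to\Psi_0(\cdot,R)$ uniformly. With Step 1, this gives
$$
v_j\to v_{j,R}\quad\text{uniformly as }\varepsilon\to0.\tag{11}
$$

**Step 3: continuity of $p_0/\Psi_0$.** Since $p_0$ depends on $P$ only through $\nu$, we may take the types independent in this step. Let $\bar v_R$ be the average of the $v_{j,R}$ with weights proportional to $\nu_j\alpha_j$. By Step 2 there is a $V$, independent of $R$, such that $\bar v_R\pm\tau$ is $V$-admissible for all large $R$ and all small $\tau\ge0$.

Put $C_2=C_1V+1$. By (11) and the last statement of Lemma 4, for fixed large $R$ and all small $\varepsilon$,
$$
(\bar v_R-C_2/R)\,q_-\le p_\varepsilon\le(\bar v_R+C_2/R)\,q_+ .
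$$
Let $\varepsilon\to0$ and use (6). We obtain $|p_0/\Psi_0-\bar v_R|\le C/R$ almost everywhere. The continuous functions $\bar v_R$ are therefore uniformly Cauchy. Their limit $w$ is continuous and positive on $D$, and $p_0=w\Psi_0$. This proves part 1.

**Step 4: convergence of the densities.** We return to the original type chain. By (10), $v_{j,R}=\mathcal A_{j,R}w\to w$ uniformly. Hence
$$
\tau_R=\max_j\|v_{j,R}-\bar v_R\|_\infty+C_2/R\longrightarrow0 .
$$
By (11), Lemma 4 applies with $v=\bar v_R\pm\tau_R$ when $R$ is large and $\varepsilon$ is small. Letting $\varepsilon\to0$ and then $R\to\infty$, we deduce from (6) that
$$
\Big|\ln\frac{p_j}{w\Psi_\varepsilon}\Big|\le\Omega(\varepsilon\ell^*)+o(1)\quad\text{uniformly on }D.\tag{12}
$$
The same bound holds for the averages $p_j^-$ and $p_\varepsilon$. The function $\ell^*$ is bounded on compact subsets of the interior, and $\Omega=0$ when all $\alpha_j$ equal one. This proves part 2.

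**Step 5: the boundary constant.** Let $u\in\partial D$, let $A$ be the set of sides containing $u$, and let $c=c_A$. Fix $n$. Given the reversed chain $(\hat J_i)$, draw independent levels $s_i$ with densities $f_{\hat J_i}$. Put $X_0=u$ and $m_i=T_{\hat J_i,s_i}1(X_{i-1})$, and draw $X_i$ with density $k_{\hat J_i,e^{-s_i}}(\cdot,X_{i-1})/m_i$. Iterating (8) gives
$$
\frac{p_\varepsilon(u)}{\Psi_\varepsilon(u)}=\mathbb E\Big[m_1\cdots m_n\,\frac{p^-_{\hat J_n}(X_n)}{\Psi_\varepsilon(u)}\Big].\tag{13}
$$

As $\varepsilon\to0$, the conditional density of $y_i=\varepsilon s_i$ converges in $L^1$ to the exponential density with rate $\alpha_{\hat J_i}$. Fix the types and distinct values $y_1,\dots,y_n>0$. Call $i$ a *record* if $y_i<y_l$ for all $l<i$. Let $N_n$ be the number of records and $Y_n=\min_{i\le n}y_i$.

The scales $r_i=e^{-y_i/(2\varepsilon)}$ tend to zero, and the ratio of any two tends to zero or infinity. By (1), $|X_i-X_{i-1}|/r_i$ is tight, and $\mathbb P(\delta_F(X_i)\le\tau r_i)\le C\tau$ for all $\tau>0$. Hence $X_i\to u$ in probability. For $F\in A$, the ratio $\delta_F(X_i)/\max_{l\le i}r_l$ is bounded above and away from zero in probability, since the steps after the last record are negligible.

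It follows from (2) that, in probability, $m_i\to c$ if $i$ is a record and $m_i\to1$ otherwise. Also $\varepsilon\ell_F(X_n)\to Y_n$ for $F\in A$, while $\ell_F(X_n)\to\ell_F(u)$ for $F\notin A$. The integral form of $\Psi_\varepsilon$ then gives
$$
\frac{\Psi_\varepsilon(X_n)}{\Psi_\varepsilon(u)}\to\exp\Big((1-c)\int_{Y_n}^\infty\frac{dy}{e^y-1}\Big)=(1-e^{-Y_n})^{c-1}.
$$

To pass to the limit in (13), we check uniform integrability. Choose $\theta>1$ with $\theta(1-c_*)<1$. The function $\Psi_\varepsilon^\theta$ is a profile, and so are its truncations $\Psi_\varepsilon(\cdot,s)^\theta$, with the same bound $\bar b$. Apply (4) $n$ times, using (1) for levels below one. With $s_*=1\vee\min_is_i$, this gives
$$
\mathbb E\Big[\Big(\frac{\Psi_\varepsilon(X_n)}{\Psi_\varepsilon(u)}\Big)^\theta\ \Big|\ (\hat J_i,s_i)_{i\le n}\Big]\le C^n\Big(\frac{\Psi_\varepsilon(u,s_*)}{\Psi_\varepsilon(u)}\Big)^\theta\le C^n(1-e^{-\varepsilon s_*})^{-\theta(1-c_*)}.
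$$
The mean of the right side is bounded in $\varepsilon$, because $H_j(1)\le C\varepsilon$ and $f_j(s)\le C\varepsilon e^{-\varepsilon\alpha_-s}$ for $s\ge1$. The $m_i$ are bounded. By (12) and (13), every limit point of $p_\varepsilon(u)/(w(u)\Psi_\varepsilon(u))$ therefore lies between the two numbers
$$
\mathbb E\big[c^{N_n}(1-e^{-Y_n})^{c-1}e^{\pm\Omega(Y_n)}\big],\tag{14}
$$
computed with exponential $y_i$.

The minimum of two independent exponential variables is independent of which one attains it. By induction, given the types, the record indicators are independent with success probabilities $\alpha_{\hat J_i}/W_i$. They are also independent of $Y_n$, which is exponential with rate $W_n\ge n\alpha_-$. Substitute $Y_n=z/W_n$ and use dominated convergence. The conditional expectation in (14) becomes
$$
(1+o(1))\,\Gamma(c)\,W_n^{1-c}\prod_{i=1}^n\Big(1-(1-c)\frac{\alpha_{\hat J_i}}{W_i}\Big)\qquad(n\to\infty),
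$$
uniformly in the types.

Finally, put $x_n=\alpha_{\hat J_n}/W_n$. The logarithm of $W_n^{1-c}\prod_{i\le n}(1-(1-c)x_i)$ has increments
$$
\ln(1-(1-c)x_n)-(1-c)\ln(1-x_n)=O(n^{-2})\qquad(n\ge2).
$$
It therefore converges uniformly in the types to a bounded limit. Hence $\gamma(c)$ exists in $(0,\infty)$, and both numbers in (14) tend to it as $n\to\infty$. This proves part 3. ∎
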